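\documentclass[reqno]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=2.3cm,letterpaper]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{S\arabic{lem}}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\eo}{\mathsf{E}}
\newcommand{\nd}{\mathsf{N}}
\newcommand{\cond}{\xrightarrow{d}}
\newcommand{\conp}{\xrightarrow{p}}
\newcommand{\Ga}{\Gamma}
\newcommand{\ld}{\lambda}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mbs}{\mathbf{s}}
\newcommand{\W}{\bm{W}}
\newcommand{\In}{\bm{I}_n}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bw}{\bm{\omega}}
\DeclareMathOperator{\tr}{tr}

\title{A short proof of the limit theorem for\\ functional conditional autoregressive models}
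\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Kim (2026) on consistency and asymptotic normality of the spatial dependence estimator in functional conditional autoregressive models. The argument has three ingredients:
(i) one perturbation bound for the truncated inverse of the covariance operator,
(ii) Lyapunov's theorem for independent chi-squared variables, and
(iii) an exact identity, by which the score statistic is the Wald statistic times a cosine.
Neither a Taylor expansion nor a uniform law of large numbers is needed, and several assumptions can be dropped. One of them, a Frobenius norm bound, is never satisfied. We replace it by a weaker condition that is necessary and sufficient for the normal limit to hold with every root-$n$ consistent covariance estimator. This condition holds under spatial independence and local alternatives, but fails for fixed nonzero dependence on a square lattice. For that case, the same argument gives a normal limit for a closed-form estimator.
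\end{abstract}

\section{Introduction}

Curves recorded over areal units, such as pollution trajectories by county, tend to resemble the curves of neighboring units. For scalar responses, this dependence is commonly described by conditional autoregressive (CAR) models \citep[cf.][]{Besag74}, and likelihood theory for Gaussian fields on growing domains is classical \citep[cf.][]{MM84}. CAR models were extended to vectors by \citet{Mardia88} and, through basis coefficients, to curves by \citet{Zhang16}.

\citet{Kim26} defines a functional CAR (FCAR) model directly in a Hilbert space. Its dependence parameter $\eta$ is estimated from the likelihood of $p$ estimated principal components, where $p$ grows with the number $n$ of locations. The main result there, Theorem~2, asserts that any $\sqrt n$-consistent covariance estimator leads to an estimator of $\eta$ that is (a) consistent and (b) asymptotically normal. According to that paper, normality is derived after consistency, and the proofs are made difficult by a growing weighted sum of quadratic forms in dependent projections. The proofs are in a supplement, whose displays run to at least (S51). Our comparison rests on the main text only. We know of no other proof.

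The aim of this paper is a proof in which that difficulty does not arise. In the eigenbasis of the neighborhood matrix, the data become independent curves. The estimated eigenvalues and eigenfunctions enter the score only through one operator, which we perturb as a whole. Finally, the likelihood equation is inverted exactly by the identity
\[
\frac{\omega}{1-t\omega}-\frac{\omega}{1-s\omega}=(t-s)\,\frac{\omega}{1-t\omega}\,\frac{\omega}{1-s\omega}.
\]
Consistency and normality then take a few lines each, and neither uses the other.

Part (b) of the original theorem needs care. It assumes that an $n\times n$ CAR covariance matrix has bounded Frobenius norm, whereas this norm is always at least $\sqrt n$. As printed, part (b) is therefore vacuous. We do not exploit this. We prove its conclusion under a weaker condition that can be satisfied, and we show that the conclusion is false whenever this condition fails. In particular, the statement cannot be repaired by substituting the spectral norm.

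Several of our tools are borrowed. Writing a spatial likelihood through the eigenvalues of the neighborhood matrix goes back to \citet{Ord75}. The perturbation bound is an instance of the Hilbert--Schmidt Lipschitz inequality \citep[cf.][]{Kit85}, which we reprove in the case needed. Using concavity to avoid uniform approximations is the theme of \citet{HP93}, and our cosine identity plays the role of the self-concordance bounds used for Wald and score statistics \citep[cf.][]{LH23}. The closed-form estimator is the pseudo-likelihood estimator of \citet{Besag75}, applied to the projections.

\section{Functional conditional autoregressive models}\label{sec2}

Let $Y(\mbs_1),\dots,Y(\mbs_n)$ take values in a separable Hilbert space $\HH$. The neighborhood matrix $\W=[w_{il}]$ is symmetric, with entries in $\{0,1\}$ and zero diagonal. As in the theorem of \citet{Kim26}, the mean is zero, and the model is
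\begin{equation}\label{model}
Y(\mbs_i)\mid\{Y(\mbs_l):l\ne i\}\sim\mathsf{Gaussian}\Big(\eta\sum_{l}w_{il}Y(\mbs_l),\ \Ga\Big).
\end{equation}
The covariance operator $\Ga=\sum_j\ld_j\,\phi_j\otimes\phi_j$ does not depend on $n$. Here the $\phi_j$ are orthonormal, $\ld_1\ge\ld_2\ge\dots>0$, and $(x\otimes y)z=\ip{z,x}y$. (Positivity of the $\ld_j$ is implied by Assumption (C2) below.) The parameter $\eta$, which we allow to depend on $n$, lies in the admissible interval
\[
\Theta=\{t\in\R:\In-t\W\text{ is positive definite}\},
\]
and we put $\bm\Sigma=(\In-\eta\W)^{-1}$. We take $\W\neq\bm0$, since otherwise $\eta$ does not appear in the model. The $2\times2$ minor of a pair of neighbors then shows that $\Theta\subset(-1,1)$.

Let $\bm u_1,\dots,\bm u_n$ be orthonormal eigenvectors of $\W$, with eigenvalues $\bw=(\omega_1,\dots,\omega_n)^\top$. Writing $\|\cdot\|_\F$ for the Frobenius norm, we have $\sum_k\omega_k=\tr\W=0$ and $\|\bw\|=\|\W\|_\F\ge1$. The following standard rotation removes the spatial dependence.

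\begin{prop}\label{prop:rot}
The curves $X_k=(1-\eta\omega_k)^{1/2}\sum_iu_{ki}Y(\mbs_i)$, $k=1,\dots,n$, are independent with law $\mathsf{Gaussian}(0,\Ga)$.
\end{prop}

All proofs are given in the supplementary material at the end of this paper.

\section{Estimation}\label{sec3}

Let $\tilde\Ga$ be a covariance estimator, that is, a random self-adjoint, non-negative Hilbert--Schmidt (HS) operator. It may depend on the data in any way. Denote its eigenpairs, in decreasing order of eigenvalue, by $(\tilde\ld_j,\tilde\phi_j)$. For an $n\times n$ matrix $\bm A$, set
\[
q(\bm A)=\sum_{j=1}^p\tilde\ld_j^{-1}\tilde{\bm Y}_j^\top\bm A\tilde{\bm Y}_j,
\qquad
\tilde{\bm Y}_j=\big[\ip{Y(\mbs_i),\tilde\phi_j}\big]_{i=1}^n .
\]
Up to a term free of $t$, the projected log-likelihood of \citet[Equation~(8)]{Kim26} is
\[
\hat l_n(t)=\frac1{2n}\big\{t\,q(\W)+p\log\det(\In-t\W)\big\},\qquad t\in\Theta .
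\]
Define $\ba(t)\in\R^n$ by $a_k(t)=\omega_k/(1-t\omega_k)$, and let $m(t)=\sum_ka_k(t)$. Then
\begin{equation}\label{deriv}
2n\,\hat l_n'(t)=q(\W)-p\,m(t),\qquad -2n\,\hat l_n''(t)=p\,\|\ba(t)\|^2>0 .
\end{equation}
Since $\hat l_n\to-\infty$ at both ends of $\Theta$, it has a unique maximizer $\hat\eta$, and $p\,m(\hat\eta)=q(\W)$. The statistic of interest is
\begin{equation}\label{wald}
T_n=\sqrt n\,\{-\hat l_n''(\hat\eta)\}^{1/2}(\hat\eta-\eta)=\sqrt{p/2}\;\|\ba(\hat\eta)\|\,(\hat\eta-\eta).
\end{equation}
These definitions require $\tilde\ld_p>0$, which holds with probability tending to one by Lemma~\ref{lem:pert}.

\section{Asymptotic theory}\label{sec4}

All limits are taken as $n\to\infty$. We call $\tilde\Ga$ \emph{$\sqrt n$-consistent} if $\|\tilde\Ga-\Ga\|_\HS=O_p(n^{-1/2})$. The eigengaps are $\delta_1=\ld_1-\ld_2$ and $\delta_j=\min\{\ld_{j-1}-\ld_j,\ld_j-\ld_{j+1}\}$ for $j\ge2$. We list the assumptions of \citet{Kim26} under their original labels.

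\begin{itemize}
\item[(C0)] $p\to\infty$ and $p/n\to0$.
\item[(C1)] $\limsup_n\max_i\eo\|Y(\mbs_i)\|^4<\infty$.
\item[(C2)] $n^{-1/2}\sum_{j=1}^p\delta_j^{-2}\to0$.
\item[(D1)] $\limsup_n\max_i\sum_lw_{il}<\infty$.
\item[(D2)] $\|\bm\Sigma\|_\F=O(1)$.
\end{itemize}

Theorem~2 of that paper makes two claims for any $\sqrt n$-consistent $\tilde\Ga$. Under (C0)--(C2) and (D1), $\hat\eta$ is consistent. If also (D2) holds and $p^3/n\to0$, then $T_n\cond\nd(0,1)$. The next theorem contains both claims. To state it, we define the non-random quantities
\[
\Lambda=\Big(\sum_{j=1}^p\ld_j^{-2}\Big)^{1/2},
\qquad
\gamma_n=\frac{|m(\eta)|}{\|\ba(\eta)\|}\,\frac{\Lambda}{\sqrt{np}}
=\frac{|\tr(\W\bm\Sigma)|}{\|\W\bm\Sigma\|_\F}\,\frac{\Lambda}{\sqrt{np}} .
\]

\begin{thm}\label{thm:main}
Suppose that $p\to\infty$ and that (C2) and (D1) hold.
\begin{itemize}
\item[(a)] For every $\sqrt n$-consistent $\tilde\Ga$, we have $\hat\eta-\eta\conp0$.
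\item[(b)] If $\gamma_n\to0$, then for every $\sqrt n$-consistent $\tilde\Ga$,
\[
T_n\cond\nd(0,1)\qquad\text{and}\qquad\hat\eta-\eta=O_p\big(p^{-1/2}\|\W\|_\F^{-1}\big).
\]
The condition $\gamma_n\to0$ holds whenever $|\eta|\,\|\W\|_\F=O(n^{1/4}p^{1/2})$, and this bound is implied by (D2).
\item[(c)] Conversely, if $T_n\cond\nd(0,1)$ for every $\sqrt n$-consistent $\tilde\Ga$, then $\gamma_n\to0$.
\end{itemize}
\end{thm}

Neither (C1) nor $p^3/n\to0$ is used. When the number of neighboring pairs is of order $n$, part (b) gives the superconsistent rate $(np)^{-1/2}$ reported by \citet{Kim26}. Because $\|\W\|_\F=O(\sqrt n)$ under (D1), part (b) applies whenever $\eta=O(n^{-1/4}p^{1/2})$. In particular, the Wald test of $H_0:\eta=0$ has the correct asymptotic size.

\begin{rem}\label{rem:D2}\upshape
Assumption (D2) never holds. The eigenvalues of $\In-\eta\W$ are positive with average one, so Jensen's inequality gives $\|\bm\Sigma\|_\F^2\ge n$. One might instead assume that $n^{-1/2}\|\bm\Sigma\|_\F$, or the spectral norm of $\bm\Sigma$, is bounded. Neither is sufficient. Take the four-nearest-neighbor torus, a fixed $\eta$ with $0<|\eta|<1/4$, $\ld_j=j^{-2}$ and $p=\lfloor n^{1/15}\rfloor$. Both bounds and all the other original assumptions hold, yet $\gamma_n\to\infty$. Moreover, for \emph{any} $\sqrt n$-consistent $\tilde\Ga$, the statistic $T_n$ fails to be $O_p(1)$ for at least one of the estimators $\tilde\Ga$ and $(1+n^{-1/2})\tilde\Ga$.
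\end{rem}

The obstruction is that an error in the scale of $\tilde\Ga$ biases the score in proportion to $\tr(\W\bm\Sigma)$. For the pseudo-likelihood score, the corresponding factor is $\tr\W=0$. This yields confidence intervals for every admissible $\eta$.

\begin{prop}\label{prop:pl}
Suppose that $p\to\infty$, that (C2) and (D1) hold, and that $\tilde\Ga$ is $\sqrt n$-consistent. Then $\check\eta=q(\W)/q(\W^2)$ satisfies
\[
\frac{q(\W^2)}{\sqrt{2p}\,\|\W\|_\F}\,(\check\eta-\eta)\cond\nd(0,1)
\qquad\text{and}\qquad
\check\eta-\eta=O_p\big(p^{-1/2}\|\W\|_\F^{-1}\big).
\]
\end{prop}

\begin{rem}\label{rem:cov}\upshape
Like the original theorem, Theorem~\ref{thm:main} takes $\tilde\Ga$ as given. The choice in \citet{Kim26} is the sample covariance $\hat\Ga(\tilde\eta)$ of the curves $Y(\mbs_i)-\tilde\eta V_i$, where $V_i=\sum_lw_{il}Y(\mbs_l)$ and $\tilde\eta$ is a consistent pilot estimator. Under (C1) and (D1),
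\begin{equation}\label{covexp}
\hat\Ga(\tilde\eta)=\Ga+(\tilde\eta-\eta)^2\hat C+O_p(n^{-1/2})
\end{equation}
in HS norm, where $\hat C=O_p(1)$ is the sample covariance of the $V_i$. Thus $\hat\Ga(\tilde\eta)$ is $\sqrt n$-consistent if $\tilde\eta-\eta=O_p(n^{-1/4})$. Theorem~1 of \citet{Kim26} omits this rate condition, but it is needed in general: on the torus with $\eta=0$, we have $\hat C\conp4\Ga$.
\end{rem}

\section{Conclusion}

The limit theory for $\hat\eta$ reduces to a perturbation bound, a central limit theorem for independent variables, and an algebraic identity. Because the likelihood equation is inverted exactly, the argument also identifies when the error in $\tilde\Ga$ can be ignored. Our results concern the plug-in estimator with known mean, as does the original theorem. We have not determined the limit law, at fixed $\eta\neq0$, of the final iterate of the alternating algorithm in \citet{Kim26}.

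\section*{Supplementary material}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

Sections S1--S3 contain the complete proof of Theorem~\ref{thm:main}, and Section S4 proves the complements. We abbreviate $\ba=\ba(\eta)$ and $\hat\ba=\ba(\hat\eta)$. Let $K=1+\sup_n\max_i\sum_lw_{il}$, which is finite by (D1). Since $|\omega_k|\le K-1$ and $\Theta\subset(-1,1)$,
\begin{equation}\label{K}
0<1-t\omega_k\le K\qquad(t\in\Theta).
\end{equation}
Since $\ld_j\ge\delta_j$, Assumption (C2) gives $\ld_1^{-1}\le\Lambda=o(n^{1/4})$.

\subsection*{S1\quad Proof of Proposition~\ref{prop:rot}}

Let $\bm Y_j=[\ip{Y(\mbs_i),\phi_j}]_{i=1}^n$ and fix $J$. By \eqref{model}, given the curves at the other locations, the coordinates $Y_{1i},\dots,Y_{Ji}$ are independent with laws $\nd(\eta\sum_lw_{il}Y_{jl},\ld_j)$. These laws involve only $\bm Y_1,\dots,\bm Y_J$, and they are the full conditionals of $\bigotimes_{j\le J}\nd_n(\bm0,\ld_j\bm\Sigma)$. Everywhere positive full conditional densities determine a joint law \citep{Brook64,Besag74}. Hence the $\bm Y_j$ are independent $\nd_n(\bm0,\ld_j\bm\Sigma)$ vectors, and the variables
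\[
\xi_{kj}=\ld_j^{-1/2}\ip{X_k,\phi_j}=\ld_j^{-1/2}(1-\eta\omega_k)^{1/2}\bm u_k^\top\bm Y_j
\]
are independent $\nd(0,1)$. For $\phi\in\ker\Ga$, \eqref{model} gives $(\In-\eta\W)[\ip{Y(\mbs_i),\phi}]_{i=1}^n=\bm0$ almost surely, so the curves have no component in $\ker\Ga$. \qed

\subsection*{S2\quad Two lemmas}

In this section, the assumptions of Theorem~\ref{thm:main} hold and $\tilde\Ga$ is $\sqrt n$-consistent. Put
\[
R=\sum_{j=1}^p\ld_j^{-1}\phi_j\otimes\phi_j,\qquad
\tilde R=\sum_{j=1}^p\tilde\ld_j^{-1}\tilde\phi_j\otimes\tilde\phi_j,\qquad
b_n=\ip{\tilde R,\Ga-\tilde\Ga}_\HS=\ip{\tilde R,\Ga}_\HS-p .
\]

\begin{lem}\label{lem:pert}
With probability tending to one, $\tilde\ld_p>0$. Moreover, $\|\tilde R-R\|_\HS=o_p(1)$ and $b_n=O_p(\Lambda/\sqrt n)=o_p(1)$.
\end{lem}

\begin{proof}
Let $\epsilon=\|\tilde\Ga-\Ga\|_\HS$. By (C2), $\epsilon\delta_p^{-2}=o_p(1)$. As $\delta_p\le\ld_1$, we may work on the event $\epsilon\le\delta_p/2$. There, Weyl's inequality $|\tilde\ld_j-\ld_j|\le\epsilon$ shows that the first $p$ eigenvalues of either operator are at least $\delta_p/2$, and that they exceed all later eigenvalues of the other operator by at least $\delta_p/2$.

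Complete both sets of eigenfunctions to orthonormal eigenbases of $\HH$. Take one vector from each basis, say $\Ga\phi=\ld\phi$, $R\phi=r\phi$ and $\tilde\Ga\tilde\phi=\tilde\ld\tilde\phi$, $\tilde R\tilde\phi=\tilde r\tilde\phi$. If $r$ and $\tilde r$ are both nonzero, then $|\tilde r-r|=|\tilde\ld-\ld|/(\ld\tilde\ld)$. If exactly one is nonzero, then $|\tilde r-r|\le2/\delta_p$ and $|\tilde\ld-\ld|\ge\delta_p/2$. In every case $|\tilde r-r|\le4\delta_p^{-2}|\tilde\ld-\ld|$. Multiplying by $|\ip{\phi,\tilde\phi}|$ gives
\[
|\ip{(\tilde R-R)\phi,\tilde\phi}|\le4\delta_p^{-2}\,|\ip{(\tilde\Ga-\Ga)\phi,\tilde\phi}| .
\]
Squaring and summing over both bases yields $\|\tilde R-R\|_\HS\le4\delta_p^{-2}\epsilon=o_p(1)$. Finally, $\|R\|_\HS=\Lambda$, so $|b_n|\le(\Lambda+o_p(1))\,\epsilon$.
\end{proof}

\begin{lem}\label{lem:clt}
For any sequence of non-random, nonzero vectors $\bc\in\R^n$,
\[
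S(\bc)\equiv\sum_kc_k\ip{\tilde RX_k,X_k}=(p+b_n)\sum_kc_k+\sqrt{2p}\,\|\bc\|\,Z_n,
\qquad\text{where }Z_n=Z_n(\bc)\cond\nd(0,1).
\]
\end{lem}

\begin{proof}
We may assume $\|\bc\|=1$. With $M=\sum_kc_k(X_k\otimes X_k-\Ga)$,
\[
S(\bc)=(p+b_n)\sum_kc_k+\ip{R,M}_\HS+\ip{\tilde R-R,M}_\HS .
\]
The summands of $M$ are independent and centered, so $\eo\|M\|_\HS^2\le\eo\|X_1\|^4\le3(\tr\Ga)^2$. The last term is therefore $o_p(1)$, by the Cauchy--Schwarz inequality and Lemma~\ref{lem:pert}. The middle term equals $\sum_{j\le p}\sum_kc_k(\xi_{kj}^2-1)$. Its summands are independent and centered, their variances add up to $2p$, and their third absolute moments add up to at most $p\,\eo|\xi_{11}^2-1|^3=o(p^{3/2})$. Lyapunov's theorem completes the proof.
\end{proof}

\subsection*{S3\quad Proof of Theorem~\ref{thm:main}}

For $s,t\in\Theta$, we have $a_k(t)-a_k(s)=(t-s)a_k(t)a_k(s)$ and $a_k(t)a_k(s)\ge0$. The $n$ differences thus share one sign, and summing them gives
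\begin{equation}\label{key}
m(t)-m(s)=(t-s)\,\ba(t)^\top\ba(s),\qquad\|\ba(t)-\ba(s)\|\le|m(t)-m(s)| .
\end{equation}
Expanding $\W=\sum_k\omega_k\bm u_k\bm u_k^\top$ shows that $q(\W)=S(\ba)$. By Lemma~\ref{lem:clt}, the likelihood equation $p\,m(\hat\eta)=q(\W)$ becomes
\begin{equation}\label{score}
m(\hat\eta)-m(\eta)=\sqrt{2/p}\,\|\ba\|\,U_n,
\qquad U_n=Z_n+B_n,\qquad B_n=\frac{m(\eta)\,b_n}{\sqrt{2p}\,\|\ba\|},
\end{equation}
where $Z_n\cond\nd(0,1)$. In view of \eqref{deriv}, $U_n$ is the standardized score at $\eta$.

\medskip\noindent\textit{Part (a).}
Let $\sigma=\bw^\top\ba$. By \eqref{K}, $\|\bw\|\le\|\bw\|^2\le K\sigma$ and $\sigma\le K\hat\ba^\top\ba$. Since $\ba(0)=\bw$ and $m(0)=0$, \eqref{key} gives $m(\eta)=\eta\sigma$ and $\|\ba\|\le\|\bw\|+|\eta|\sigma\le(K+1)\sigma$. Hence, by \eqref{key} and \eqref{score},
\[
|\hat\eta-\eta|=\frac{|m(\hat\eta)-m(\eta)|}{\hat\ba^\top\ba}
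\le K\Big\{(K+1)\sqrt{2/p}\,|Z_n|+\frac{|b_n|}{p}\Big\}\conp0 .
\]

\medskip\noindent\textit{Part (b).}
Let $\theta\in[0,\pi/2)$ be the angle between $\ba$ and $\hat\ba$. The distance from $\ba$ to the line spanned by $\hat\ba$ is $\|\ba\|\sin\theta$, which is at most $\|\hat\ba-\ba\|$. Together with \eqref{wald} and \eqref{score}, the two relations in \eqref{key} therefore give
\begin{equation}\label{cos}
U_n=T_n\cos\theta,\qquad\sin\theta\le\sqrt{2/p}\;|U_n| .
\end{equation}
By Lemma~\ref{lem:pert}, $B_n=O_p(\gamma_n)$. If $\gamma_n\to0$, then $U_n\cond\nd(0,1)$, so $\cos\theta\conp1$ and $T_n\cond\nd(0,1)$. The rate follows from \eqref{wald} and $\|\hat\ba\|\ge\|\W\|_\F/K$.

For the last assertion, $|m(\eta)|=|\eta|\,\bw^\top\ba\le|\eta|\,\|\W\|_\F\|\ba\|$, so $\gamma_n\le|\eta|\,\|\W\|_\F\cdot o(n^{-1/4}p^{-1/2})$. Also, $|\eta|\,\|\W\|_\F\le K^2\|\bm\Sigma\|_\F$, because $|\omega_k|\le K^2/(1-\eta\omega_k)$.

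\medskip\noindent\textit{Part (c).}
Take $\tilde\Ga=\Ga+n^{-1/2}R/\Lambda$, which is $\sqrt n$-consistent. By Lemma~\ref{lem:pert}, $b_n=-n^{-1/2}(\Lambda+o(1))$. Thus $B_n$ is non-random, with $|B_n|=(2^{-1/2}+o(1))\gamma_n$. If $T_n\cond\nd(0,1)$, then \eqref{cos} gives in turn $U_n=O_p(1)$, $\cos\theta\conp1$ and $Z_n+B_n\cond\nd(0,1)$. Since also $Z_n\cond\nd(0,1)$, we must have $B_n\to0$. \qed

\subsection*{S4\quad Proofs of the complements}

\begin{proof}[Proof of Proposition~\ref{prop:pl}]
We have $q(\W^2)=S(\bc)$ with $c_k=\omega_ka_k\ge0$, so that $\|\bc\|\le\sum_kc_k=\sigma$. Lemma~\ref{lem:clt} gives $q(\W^2)=p\sigma(1+o_p(1))$, where $\sigma\ge\|\W\|_\F^2/K$. Since $\sum_k\omega_k=0$, the same lemma gives
\[
q(\W^2)(\check\eta-\eta)=q\big(\W(\In-\eta\W)\big)=S(\bw)=\sqrt{2p}\,\|\W\|_\F\,Z_n(\bw).
\]
Both claims follow.
\end{proof}

\begin{proof}[Details for Remark~\ref{rem:D2}]
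On the torus, $\|\bw\|=2\sqrt n$ and $1-4|\eta|\le1-\eta\omega_k\le2$. Hence $\bm\Sigma$ has bounded spectral norm, and (C1) holds by Gaussianity. Also, $\sum_{j\le p}\delta_j^{-2}=O(p^7)=o(\sqrt n)$. Next, $\sigma\ge(1-4|\eta|)\|\ba\|^2$ and $\|\ba\|\ge\sqrt n$, so
\[
|m(\eta)|/\|\ba\|\ge|\eta|(1-4|\eta|)\sqrt n .
\]
As $\Lambda^2/p\to\infty$, we obtain $\gamma_n\to\infty$. Multiplying $\tilde\Ga$ by $1+n^{-1/2}$ divides $p+b_n=\ip{\tilde R,\Ga}_\HS$ by the same factor. This changes $b_n$ by $pn^{-1/2}(1+o_p(1))$ in absolute value, and hence changes $B_n$ by an amount that diverges in probability. Since $|T_n|\ge|Z_n+B_n|$ by \eqref{cos}, the two statistics cannot both be $O_p(1)$.
\end{proof}

\begin{proof}[Details for Remark~\ref{rem:cov}]
Let $e_i=Y(\mbs_i)-\eta V_i$. Then
\[
\sum_ie_i\otimes e_i=\sum_k(1-\eta\omega_k)X_k\otimes X_k,\qquad
\sum_ie_i\otimes V_i=\sum_k\omega_kX_k\otimes X_k .
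\]
By the bound on $\eo\|M\|_\HS^2$ in the proof of Lemma~\ref{lem:clt}, these sums are $n\Ga+O_p(\sqrt n)$ and $O_p(\sqrt n)$, respectively. Furthermore, $\eo\|n^{-1}\sum_ie_i\|^2\le K\tr(\Ga)/n$, and $n^{-1}\sum_i\|V_i\|^2=O_p(1)$ by (C1) and (D1). Expanding the sample covariance of $e_i-(\tilde\eta-\eta)V_i$ gives \eqref{covexp}. On the torus with $\eta=0$, we have $n^{-1}\sum_iV_i\otimes V_i=n^{-1}\sum_k\omega_k^2X_k\otimes X_k\conp4\Ga$ and $n^{-1}\sum_iV_i\conp0$.
\end{proof}

\end{document}
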